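# Limits of Output Prediction for Nonlinear Fading Memory Systems in Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Posner showed that an unknown continuous fading memory system, driven by any bounded input, can be predicted asymptotically to within the bound δ on the measurement noise. Under Hölder continuity and exponentially fading memory, they bounded the time-average absolute error by δ plus a negative power of log N. It is shown here that, for δ > 0, this error can be made δ + O(g(N)/N) with no smoothness assumption, where g is any prescribed function increasing to infinity. The predictor knows neither the system nor δ, and it keeps the pointwise guarantee. Conversely, no predictor with that guarantee achieves δ + O(1/N) for all continuous systems. When continuity and fading memory hold only up to a defect η, the best asymptotic time-average error is found exactly, and it equals δ if and only if η ≤ δ. Minimax rates are also determined for Hölder systems with exponentially fading memory and bounded outputs.**

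***Index Terms*—Bounded noise, fading memory, lower bounds, minimax, nonparametric, prediction, unmodeled dynamics.**

## I. Introduction

We determine how far the output prediction theorems of Kulkarni and Posner [1] can be improved. They consider a continuous fading memory system with an arbitrary bounded input and measurement noise bounded by $\delta$. Their nearest neighbor predictor satisfies

$$\limsup_{n\to\infty}|y_n-\hat y_n|\le\delta. \tag{1}$$

For Hölder systems with exponentially fading memory, they also bound the time-average absolute error of a related predictor by $\delta$ plus a negative power of $\log N$. A slow rate looks unavoidable, since the output is a function of infinitely many past inputs.

For $\delta>0$ it is avoidable. We construct a predictor that satisfies (1) and has time-average error at most $\delta+O(g(N)/N)$, where $g$ may increase to infinity as slowly as desired. This holds for every continuous fading memory system. Our main lower bound shows that $g$ cannot be bounded if (1) is to be kept.

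We also find how far the assumptions on the system can be relaxed. Suppose that nearly identical input histories may produce outputs as much as $\eta$ apart. The best asymptotic time-average error is then

$$V(\eta,\delta)=\begin{cases}\delta,&\eta\le\delta,\\ \delta+(\sqrt\eta-\sqrt\delta)^2,&\delta\le\eta\le4\delta,\\ \eta/2,&\eta\ge4\delta.\end{cases} \tag{2}$$

The closest earlier result is the $H^\infty$ optimality of the least-mean-squares (LMS) algorithm, due to Hassibi, Sayed, and Kailath [2] (see also [3]). When the output is exactly linear in known bounded features, the energy of the LMS prediction errors exceeds that of the noise by at most a constant. For $\delta>0$ this gives the rate $\delta+O(1/N)$. We use the same recursion locally, but energy bounds cannot give our result: we show that squared errors converge more slowly than any power of $N$ in the minimax sense, even for Hölder systems. Their place is taken by an inequality for absolute errors in which a small modeling error costs nothing.

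Online nonparametric regression with arbitrary responses [4]–[6] measures error against the observations, whereas here it is measured against the uncorrupted output. Lipschitz interpolation [7] gives asymptotic worst case bounds under bounded noise. Xie [8] bounds cumulative errors for smooth functions when finitely many observations are false.

Several of our tools are standard. Running a gradient recursion in each of many small regions appears in [9], and the counting of sparsely visited regions follows [1], [10], and [11]. The slow rates in Section IV come from covering and packing arguments of the kind used for functional regression [12] and for the entropy of fading memory systems [13].

Section II formulates the problem. Section III gives the predictor (Theorem 1), the lower bound on its rate (Theorem 2), and formula (2) (Theorem 3). Section IV gives minimax rates under the smoothness conditions of [1] (Theorem 4). The proofs are in Section V, and Section VI treats linear systems with unmodeled dynamics.

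## II. Formulation and Preliminaries

Let $\mathcal B_r\ell_\infty$ be the set of real sequences $u=(u_0,u_1,\dots)$ with $\|u\|_\infty\le r$. For an input in this set, with $r>0$, the model is

$$y=H(u),\qquad z=y+e.$$

We write $P_nH(u)=y_n$, and $u_n^{(L)}=(u_{n-L+1},\dots,u_n)$ for the window of the last $L$ inputs. A predictor produces $\hat y_n$ as a deterministic function of $u_0,\dots,u_n$ and $z_0,\dots,z_{n-1}$. Its time-average error is

$$\mathcal E_N=\frac1N\sum_{n=0}^{N-1}|y_n-\hat y_n|.$$

The assumptions of [1] are the following.

A1) $H$ is continuous on $\mathcal B_r\ell_\infty$ in the sup norm.

A2) For each $\epsilon>0$ there are $T\ge L\ge1$ such that $|P_nH(u)-P_mH(v)|\le\epsilon$ whenever $u,v\in\mathcal B_r\ell_\infty$, $n,m\ge T$, and $u_n^{(L)}=v_m^{(L)}$.

To measure departures from them, define

$$\omega(L)=\sup\left\{|P_nH(u)-P_mH(v)|:\ u,v\in\mathcal B_r\ell_\infty,\ n,m\ge L,\ \|u_n^{(L)}-v_m^{(L)}\|_\infty\le2^{-L}\right\}.$$

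This sequence is nonincreasing. We call $\eta(H)=\lim_L\omega(L)$ the *defect* of $H$. If the defect is finite, each output sequence is bounded, since finitely many cubes of side $2^{-L}$ cover $[-r,r]^L$.

Conditions A1) and A2) imply $\eta(H)=0$. To see this, take $\epsilon,T,L$ as in A2). Let $G(x)$ be the output at time $T$ when $u_T^{(L)}=x$ and all other inputs vanish. By A1), $G$ is uniformly continuous on $[-r,r]^L$. By A2), $|P_nH(u)-G(u_n^{(L)})|\le\epsilon$ for $n\ge T$. Hence $\eta(H)\le2\epsilon$.

## III. Predictor and Main Results

Consider times at which the outputs all lie in a short interval. A running average of the observations has error near $\delta$ only while the noise holds it well to one side of that interval. During such a stretch the errors have one sign, so the fluctuations of the output cancel in the sum of the absolute errors. The following lemma makes this precise.

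*Lemma 1:* Let $I$ be a closed interval of length at most $\epsilon$, and let $D(t)$ be the distance from $t$ to $I$. If $y\in I$, $0<\gamma\le1/2$, and $t'=t+\gamma(y+e-t)$, then

$$|y-t|\le\max\{|e|,\epsilon\}+\frac{D(t)-D(t')}{\gamma}.$$

*Proof:* If $t'\in I$, use $|y-t|\le\epsilon+D(t)$. Otherwise we may assume by symmetry that $t'>b=\max I$. Writing $x_+=\max\{x,0\}$, we have

$$\begin{aligned}D(t')+\gamma|y-t|&=t-b+2\gamma(y-t)_++\gamma e\\&\le t-b+(b-t)_++\gamma|e|\le D(t)+\gamma|e|.\qquad\blacksquare\end{aligned}$$

The modeling error and the noise enter through their maximum. Thus a fixed finite partition of the input windows already gives average error $\delta+O(1/N)$, once the output varies by at most $\delta$ on each part. Since the required resolution is unknown, we refine the partition, but very slowly.

Fix a nondecreasing unbounded function $g\ge1$. For $j\ge0$, put $\gamma_j=1/(j+2)$ and choose an integer $m_j$ with

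$$m_j\ge(j+2)^2,\qquad g(m_j)\ge4^{(j+1)^2}. \tag{3}$$

The *cell of depth $j$* at time $n$ is the vector $(\lfloor2^ju_{n-i}\rfloor)_{0\le i<j}$, with inputs at negative times read as zero. There is one cell of depth zero, the root. Each cell of depth $j+1$ determines a cell of depth $j$, its parent.

A cell of depth $j$ is *full* once $m_j$ times have been assigned to it. Time $n$ is assigned to the shallowest of its cells that is not yet full.

Each cell holds a number $t$. The root starts at zero, and every other cell starts at the final value of its parent. When time $n$ is assigned to a cell of depth $j$, we use that cell's number to predict, and we update it after observing $z_n$:

$$\hat y_n=t,\qquad t\leftarrow t+\gamma_j(z_n-t). \tag{4}$$

*Theorem 1:* The predictor (4) depends only on $g$. For every $r$, every $H$, and every $\epsilon>\eta(H)$, there is a constant $c$ such that

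$$\sum_{n<N}|y_n-\hat y_n|\le\sum_{n<N}\max\{|e_n|,\epsilon\}+c\,(\|y\|_\infty+\|e\|_\infty)\,g(N) \tag{5}$$

for all $u\in\mathcal B_r\ell_\infty$, all bounded $e$, and all $N$. If $H$ satisfies A1) and A2), then for every $u\in\mathcal B_r\ell_\infty$:

1) for any $\delta>0$ and $e\in\mathcal B_\delta\ell_\infty$, we have $\mathcal E_N\le\delta+O(g(N)/N)$;
2) for any $\delta\ge0$ and $e\in\mathcal B_\delta\ell_\infty$, the pointwise bound (1) holds;
3) for any i.i.d. noise with zero mean and finite variance, $E(y_n-\hat y_n)^2\to0$.

Parts 2 and 3 are the conclusions of [1, Theorem 1], so the new rate is obtained without giving up either of them. The next result shows that it cannot be improved on these terms.

*Theorem 2:* Fix $r,\delta>0$. Suppose a predictor satisfies (1) for every memoryless system $y_n=f(u_n)$ with $f$ continuous, every $u\in\mathcal B_r\ell_\infty$, and every $e\in\mathcal B_\delta\ell_\infty$. Then there are such a system, an input, and a constant disturbance $e_n\equiv\pm\delta$ for which

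$$\limsup_{N\to\infty}N(\mathcal E_N-\delta)=\infty.$$

Notes:

- Let $g\ge1$ be nondecreasing and $\delta>0$. By Theorems 1 and 2, some predictor achieves both (1) and $\mathcal E_N\le\delta+O(g(N)/N)$ under A1) and A2) *if and only if $g$ is unbounded*.
- Theorem 2 allows the predictor to know $r$ and $\delta$. It excludes even a constant that depends on the system, the input, and the disturbance.
- The constant $c$ in (5) depends on $H$ only through a depth $J$ with $\omega(J)\le\epsilon$.

By (5), the rate in part 1 needs only $\eta(H)<\delta$. Our next result shows that $\delta$ is the true threshold and gives the cost of exceeding it.

*Theorem 3:* Let $r>0$ and $\eta,\delta\ge0$, and let $V$ be given by (2).

1) There is a predictor, depending only on $\eta$ and $\delta$, such that $\limsup_N\mathcal E_N\le V(\eta,\delta)$ whenever $\eta(H)\le\eta$, $u\in\mathcal B_r\ell_\infty$, and $e\in\mathcal B_\delta\ell_\infty$.
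2) For every predictor there are such $H,u,e$ with $\limsup_N\mathcal E_N\ge V(\eta,\delta)$. The system can be chosen causal and satisfying either prescribed one of A1) and A2).

Notes:

- Pointwise errors have no such threshold. The proof also shows that no predictor can guarantee a value of $\limsup_n|y_n-\hat y_n|$ below $\delta+\eta/2$.
- For $\eta>\delta$, our optimal predictor passes the residual in (4) through a piecewise linear function.

## IV. Rates of Convergence Under Smoothness Conditions

We now turn to the systems for which rates were given in [1]. Fix $r,K,C,B>0$, $0<\alpha\le1$, $0<\rho<1$, and an integer $T\ge0$. Let $\mathcal H$ consist of the systems that satisfy $\|H(u)\|_\infty\le B$ and the following conditions, for all $u,v\in\mathcal B_r\ell_\infty$.

A1′) $\|H(u)-H(v)\|_\infty\le K\|u-v\|_\infty^\alpha$.

A2′) $|P_nH(u)-P_mH(v)|\le C\rho^L$ whenever $n,m>T$ and $u_n^{(L)}=v_m^{(L)}$.

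The bound $B$ is included because otherwise the worst case error of the first prediction is infinite. Define

$$R_N(\delta)=\inf_{\hat y}\sup_{H,u,e}\mathcal E_N,\qquad Q_N(\delta)=\inf_{\hat y}\sup_{H,u,e}\frac1N\sum_{n<N}(y_n-\hat y_n)^2,$$

where $H\in\mathcal H$, $u\in\mathcal B_r\ell_\infty$, and $e\in\mathcal B_\delta\ell_\infty$. In this section a predictor may know $N$, $\delta$, and the constants of the class. Put

$$\lambda=\ln(1/\rho),\qquad \tau_N=\exp\left(-\sqrt{\alpha\lambda\ln N}\right).$$

We write $\asymp$ for equality up to positive constant factors for large $N$.

*Theorem 4:*

1) For every sufficiently small $\delta>0$ there are $a(\delta),b(\delta)>0$ such that, for all large $N$,
$$\delta+\frac{a(\delta)}N\le R_N(\delta)\le\delta+\frac{b(\delta)}N.$$
Both $\ln a(\delta)$ and $\ln b(\delta)$ are asymptotic to $\ln^2(1/\delta)/(\alpha\lambda)$ as $\delta\to0$.
2) $R_N(0)\asymp\tau_N$.
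3) For $0\le\delta\le B/2$, we have $Q_N(\delta)-\delta^2\asymp\tau_N^2$.
4) For i.i.d. noise with a fixed distribution of zero mean and finite variance, the minimax time-average mean square error is $\asymp\tau_N^2$. So is the minimax mean square error at time $N$ over stationary inputs in $[-r,r]$ that are independent of the noise.

Notes:

- These are the optimal orders for the problems of [1, Theorems 2 and 3]. The proof in [1] contains the intermediate quantity $\exp(-\min\{\alpha,\lambda\}\sqrt{\ln N})$. The correct coefficient is the geometric mean $\sqrt{\alpha\lambda}$.
- Parts 2 and 3 show that the fast rate is lost if $\delta=0$ or if errors are squared. In part 1, the size of the class affects only the constant.

## V. Proofs of Theorems

### A. Proof of Theorem 1

*Proof:* The number of cells of depth $j$ that can occur is at most $M_j=2^{j^2}(2r+2)^j$. Let $k$ be the greatest depth used before time $N$. If $k\ge1$, a cell of depth $k-1$ is full, so $N\ge m_{k-1}$. By (3), $4^{k^2}\le g(N)$, and this also holds for $k=0$. Therefore

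$$\sum_{j\le k}\frac{M_j}{\gamma_j}\le c_r4^{k^2}\le c_r\,g(N), \tag{6}$$

where $c_r$ depends only on $r$.

A time assigned to a cell of depth $j\ge1$, or to one of its descendants, is at least $m_{j-1}\ge j$. The windows of length $j$ at two such times are within $2^{-j}$ of each other. Hence the corresponding outputs differ by at most $\omega(j)$.

Put $Z=\|y\|_\infty+\|e\|_\infty$. All stored numbers lie in $[-Z,Z]$. Choose $J\ge1$ with $\omega(J)\le\epsilon$. At most $\sum_{j<J}m_jM_j$ times are assigned to depths below $J$, and each has error at most $2Z$.

For a cell of depth $j\ge J$, apply Lemma 1 with $I$ the smallest interval containing its outputs, and sum over its times before $N$. The distances telescope. The total error in the cell thus exceeds the sum of $\max\{|e_n|,\epsilon\}$ by at most $2Z/\gamma_j$. Summing over cells and using (6) gives (5). Part 1 follows by taking $\epsilon=\delta$.

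For parts 2 and 3, let $j=j(n)$ be the depth assigned to time $n$. Each depth receives finitely many times, so $j(n)\to\infty$. Unrolling (4) gives

$$\hat y_n=\sum_{m<n}w_{nm}z_m.$$

The weights are nonnegative and depend only on $u$. Together with the weight on the initial value zero, they sum to one.

Let $j\ge2$. The parent of the current cell is full. So the total weight outside the times assigned to these two cells, including the weight on the initial value, is at most

$$(1-\gamma_{j-1})^{m_{j-1}}\le\exp(-j-1).$$

It follows that every $w_{nm}$ is at most $1/(j+1)$, and that

$$\Big|y_n-\sum_mw_{nm}y_m\Big|\le\omega(j-1)+2\|y\|_\infty\exp(-j-1)\to0.$$

The remaining term $\sum_mw_{nm}e_m$ has absolute value at most $\delta$ in part 2. In part 3 it has mean zero and variance at most $\operatorname{var}(e_0)/(j+1)$. ∎

### B. Proof of Theorem 2

*Proof:* We first build the observed sequences $u$ and $z$, and afterward choose a system that explains them.

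The construction runs in stages $k=1,2,\dots$. For stage $k$, put $v=\delta/k$ and take disjoint open intervals $I_1,\dots,I_{k^2}$ inside $(2^{-k}r,2^{1-k}r)$. In each interval fix a strictly decreasing sequence converging to a point of that interval. To *probe* $I_i$ is to apply the next unused term of its sequence as the input.

A stage consists of rounds. Each round probes $I_1,I_2,\dots$ in order, and responds to each prediction as follows.

- If $\hat y_n\le v/2$, set $z_n=v$ and continue the round.
- If $\hat y_n>v/2$, set $z_n=0$, abandon the round, and begin a new one.

The stage ends when a round passes all $k^2$ intervals.

We claim that every stage ends. Suppose that stage $k$ does not, and let $i$ be the largest index at which infinitely many rounds are abandoned. Only finitely many rounds pass $I_i$. Thus $I_i$ is probed infinitely often, and all but finitely many of these probes have $z_n=0$ and $\hat y_n>v/2$.

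The probes of $I_i$ with $z_n=0$, together with their limit, form a compact subset of $I_i$. This set misses the finitely many probes of $I_i$ with $z_n=v$. Choose a continuous $f:[-r,r]\to[-\delta,0]$ that equals $-\delta$ on the compact set, and vanishes at those finitely many probes and outside $I_i$.

At every time, including those of earlier stages, either $z_n=0$, or $f(u_n)=0$ and $0<z_n\le\delta$. Hence $|z_n-f(u_n)|\le\delta$ for all $n$, so the observations arise from $f$ with an admissible disturbance. Yet $\hat y_n-f(u_n)>\delta+v/2$ infinitely often. This contradicts (1) and proves the claim.

We therefore obtain infinite sequences $u$ and $z$ in which every stage is finite. The inputs are distinct and converge to zero, and $z_n\to0$. Linear interpolation gives a continuous function $\varphi$ on $[-r,r]$ with $\varphi(0)=0$ and $\varphi(u_n)=z_n$ for all $n$.

Let $S_N=\sum_{n<N}(z_n-\hat y_n)$. During the last round of stage $k$, this sum increases by at least $k^2v/2=k\delta/2$. So $S_N$ is unbounded, and $\limsup_N\sigma S_N=\infty$ for some $\sigma\in\{-1,1\}$.

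Take $f=\varphi+\sigma\delta$ and $e_n\equiv-\sigma\delta$. These produce the observations $z$, and

$$|y_n-\hat y_n|-\delta\ge\sigma(y_n-\hat y_n)-\delta=\sigma(z_n-\hat y_n).$$

Thus $N(\mathcal E_N-\delta)\ge\sigma S_N$. ∎

### C. Proof of Theorem 3

*Proof:* We begin with the lower bound. Put $\theta=1$ if $\eta\le\delta$, and $\theta=\max\{1/2,\sqrt{\delta/\eta}\}$ otherwise. Take independent random variables $\sigma\in\{-1,1\}$ and $\xi_n\in\{0,1\}$ with

$$\Pr(\sigma=-1)=\frac1{2\theta},\qquad\Pr(\xi_n=0)=\theta.$$

Set

$$y_n=\sigma\delta+\eta\xi_n,\qquad e_n=-\sigma\delta,\qquad z_n=\eta\xi_n. \tag{7}$$

Every realization comes from a system of defect at most $\eta$, with a fixed input. To satisfy A2), use distinct inputs and a memoryless map with values in $\{\sigma\delta,\sigma\delta+\eta\}$. To satisfy A1), use $u=(r,0,0,\dots)$ and the causal Lipschitz system

$$P_nH(u)=\sigma\delta+\frac\eta r\max_{0\le i\le n}\xi_i|u_{n-i}|.$$

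The output $y_n$ is independent of the past observations. It is never below $-\delta$, and it equals $-\delta$ with probability at least $1/2$. So $-\delta$ is a median, and

$$E|y_n-\hat y_n|\ge E(y_n+\delta)=\eta(1-\theta)+\delta\left(2-\frac1\theta\right)=V(\eta,\delta).$$

Clipping the predictions to $[-\delta,\eta+\delta]$ makes the errors bounded without increasing them. The reverse Fatou lemma then gives $E\limsup_N\mathcal E_N\ge V(\eta,\delta)$, so some realization proves part 2.

For the note on pointwise errors, choose instead $\xi_n=1$ exactly when $\hat y_n\le\eta/2$. For one of the two values of $\sigma$, the error is at least $\delta+\eta/2$ infinitely often.

We turn to part 1, and take $g(N)=\sqrt N$. If $\eta\le\delta$, apply (5) with $\epsilon>\delta$ and let $\epsilon$ decrease to $\delta$. If $\delta<\eta/4$, we may increase $\delta$ to $\eta/4$ without changing $V$. After rescaling the outputs, it remains to treat $\eta=1$ and $1/4\le\delta<1$. Put

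$$\kappa=(1-\sqrt\delta)^2\in(0,1/4],\qquad V=\delta+\kappa\ge1/2.$$

Let $\psi$ be the odd function with

$$\psi(d)=\begin{cases}2d,&0\le d\le\kappa,\\ d+\kappa,&\kappa\le d\le1/2-\kappa,\\ 1/2,&1/2-\kappa\le d\le1/2+\kappa,\\ d-\kappa,&d\ge1/2+\kappa.\end{cases}$$

It is nondecreasing and 2-Lipschitz, and $|\psi(d)-d|\le\kappa$. We use the predictor of Section III with the update $t\leftarrow t+\gamma_j\psi(z_n-t)$.

The distance in Lemma 1 is replaced by the following potential. Let $\mu(s)=0$ for $s\le\kappa$, and $\mu(s)=(s-\kappa)/\psi(s)$ for $s>\kappa$. This function is nondecreasing, takes values in $[0,1]$, and has Lipschitz constant at most $1/(2\kappa)$. Define $\Phi$ by $\Phi(1/2)=0$ and

$$\Phi'(t)=\begin{cases}-\mu(1-t-\delta),&t\le1/2,\\ \mu(t-\delta),&t\ge1/2.\end{cases}$$

Both expressions vanish at $1/2$, because $V\ge1/2$. Hence $\Phi'$ is $1/(2\kappa)$-Lipschitz, and $0\le\Phi(t)\le|t-1/2|$. We claim that

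$$|y-t|+\Phi'(t)\psi(z-t)\le V \tag{8}$$

for all real $t$, whenever $y\in[0,1]$ and $|z-y|\le\delta$.

By symmetry assume $t\le1/2$. Put $s=1-t-\delta$ and $d=y-t-\delta\le s$. Since $z-t\ge d$, it suffices to bound

$$W=|y-t|-\mu(s)\psi(d).$$

First suppose $y\ge t$. We need $\mu(s)\psi(d)\ge d-\kappa$. For $d>\kappa$ this follows from $\mu(s)\ge\mu(d)$. For $0\le d\le\kappa$ the left side is nonnegative. For $d<0$ we have $\mu(s)\psi(d)\ge\psi(d)\ge d-\kappa$.

Next suppose $y<t$. Then $|y-t|\le t$ and $-d\le t+\delta=1-s$, so $W\le t+\mu(s)\psi(1-s)$. There are three cases.

- If $s\le\kappa$, then $W\le t\le1/2\le V$.
- If $s>\kappa$ and $s\ge1/2-\kappa$, then $\psi(1-s)\le1/2\le\psi(s)$. Hence $W\le t+s-\kappa=1-V\le V$.
- If $\kappa<s<1/2-\kappa$, put $p=s+\kappa$. Then $\psi(s)=p$ and $\psi(1-s)=1-p$, which gives
$$W\le2-\delta+3\kappa-2\left(p+\frac\kappa p\right)\le2-\delta+3\kappa-4\sqrt\kappa=V.$$
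The last equality uses $\delta=(1-\sqrt\kappa)^2$.

This proves (8).

Each updated value $t'$ lies between $t$ and $z_n$, so the stored numbers again lie in $[-Z,Z]$, where $Z=\|y\|_\infty+\|e\|_\infty$. In particular $|\psi(z_n-t)|\le4Z$.

Fix $\zeta>0$. In any sufficiently deep cell, all outputs are within $\zeta$ of a unit interval whose midpoint lies in $[-Z,Z]$. Translate $\Phi$ to that interval, and apply (8) to the point of the interval nearest $y_n$, with the same noise $e_n$. Returning to $y_n$ changes the left side of (8) by at most $3\zeta$. Taylor's inequality gives

$$\Phi(t')\le\Phi(t)+\gamma_j\Phi'(t)\psi(z_n-t)+\frac{4\gamma_j^2Z^2}\kappa.$$

Combining the two bounds,

$$|y_n-t|\le V+3\zeta+\frac{4\gamma_jZ^2}\kappa+\frac{\Phi(t)-\Phi(t')}{\gamma_j}.$$

At large depths the third term is at most $\zeta$. The last term telescopes to at most $2Z/\gamma_j$ in each cell, and so contributes $O(\sqrt N)$ in total by (6). The smaller depths receive finitely many times. Hence $\limsup_N\mathcal E_N\le V+4\zeta$ for every $\zeta>0$. ∎

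### D. Proof of Theorem 4

*Proof:* We first prove the upper bounds. For small $\epsilon$, put $L=\lceil\ln(2C/\epsilon)/\lambda\rceil$ and $n_0=\max\{T,L\}$. Replacing one input window by another, and applying A1′) and then A2′), gives

$$|y_n-y_m|\le K\|u_n^{(L)}-u_m^{(L)}\|_\infty^\alpha+C\rho^L,\qquad n,m>n_0.$$

Partition $[-r,r]^L$ into $M=\lceil2r(2K/\epsilon)^{1/\alpha}\rceil^L$ equal cubes. After time $n_0$, outputs whose windows lie in one cube differ by at most $\epsilon$. Also

$$\ln M=\frac{\ln^2(1/\epsilon)}{\alpha\lambda}+O(\ln(1/\epsilon)). \tag{9}$$

For $\epsilon=A\tau_N$ and large $N$, the right side of (9) is

$$\ln N-\left(\frac{2\ln A}{\alpha\lambda}+O(1)\right)\ln(1/\tau_N), \tag{10}$$

where the bound on the $O(1)$ term does not depend on the constant $A$. Choosing $A$ large gives $M\le N\tau_N^4$.

Predict zero up to time $n_0$. Afterward run (4) separately in each cube, with gain $1/2$ and initial value zero. Lemma 1 gives

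$$N\mathcal E_N\le N\max\{\delta,\epsilon\}+2BM+B(n_0+1).$$

The choices $\epsilon=\delta$ and $\epsilon=A\tau_N$ prove the upper bounds in parts 1 and 2.

For part 3 we use the usual LMS energy identity (cf. [2], [3]). Let $c$ be the midpoint of the range of the outputs in a cube, and put $d=z-t$ and $t'=t+d/2$. Then

$$(y-t)^2-e^2+2\left[(t'-c)^2-(t-c)^2\right]=2(y-c)d-\frac{d^2}2\le\frac{\epsilon^2}2.$$

The total squared error is therefore at most $N(\delta^2+\epsilon^2/2)+B^2(2M+n_0+1)$. Take $\epsilon=A\tau_N$.

For part 4, keep this $\epsilon$ and put $k=\lceil\epsilon^{-2}\rceil$. Predict the mean of the first $k$ observations made in the current cube after time $n_0$, or zero if there are fewer than $k$. In the first case the mean square error is at most $\epsilon^2(1+\operatorname{var}(e_0))$. The second case occurs at most $kM+n_0+1=O(N\tau_N^2)$ times, which gives the time-average bound.

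For a stationary input, put $h=N-n_0-1$. Call a time $n\ge N$ *deficient* if its cube was visited fewer than $k$ times during the preceding $h$ steps. At most $kM$ of any $h+1$ consecutive times are deficient. By stationarity, time $N$ is deficient with probability at most $kM/(h+1)=O(\tau_N^2)$. This gives the bound at time $N$.

We now prove the lower bounds. For small $\epsilon\le B/2$, put $L=\lfloor\ln(C/\epsilon)/\lambda\rfloor$. Take an alphabet of $q=\lfloor2r(K/\epsilon)^{1/\alpha}\rfloor+1$ equally spaced points from $-r$ to $r$. Then $\ln q^L$ also has the form (9). By (10), $q^L\ge2N$ for large $N$ when $\epsilon=A'\tau_N$ and $A'>0$ is small enough.

Give each word $x$ of length $L$ an independent label $\xi(x)$, uniform on $\{0,\epsilon\}$. Let $W_0$ be the set of words labeled zero, and define

$$F(x)=\min\{\epsilon,\,K\operatorname{dist}(x,W_0)^\alpha\},\qquad x\in[-r,r]^L.$$

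Here distance is in the sup norm, and $F=\epsilon$ if $W_0$ is empty. The spacing of the alphabet ensures that $F=\xi$ on words.

Let $\sigma$ be an independent fair sign, and take

$$y_n=\sigma\delta+F(u_n^{(L)}),\qquad e_n=-\sigma\delta,$$

now reading inputs at negative times as $-r$. This system is bounded by $B$ and satisfies A1′). It satisfies A2′) because it has memory $L$ and its outputs differ by at most $\epsilon\le C\rho^L$.

Draw the inputs independently and uniformly from the alphabet. For $n\ge L-1$ and $m<n$, the windows at $n$ and $m$ agree with probability $q^{-L}$. This holds even when they overlap, since each successive letter of the later window must equal a letter already determined. So for $L-1\le n\le q^L/2$, the window at $n$ is new with probability at least $1/2$.

At a new window, $z_n$ is uniform on $\{0,\epsilon\}$ given the predictor's data. The conditional means of $|z_n-\hat y_n|$ and of its square are then at least $\epsilon/2$ and $\epsilon^2/4$. At all times, averaging over $\sigma$ gives

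$$E|y_n-\hat y_n|=E\max\{\delta,|z_n-\hat y_n|\},\qquad E(y_n-\hat y_n)^2=\delta^2+E(z_n-\hat y_n)^2.$$

Take $\epsilon=4\delta$. The expected absolute error is at least $\delta$ at every time, and at least $3\delta/2$ for $L-1\le n\le q^L/2$. This proves part 1 with $a(\delta)=(\delta/2)(q^L/2-L)$. Taking $\epsilon=A'\tau_N$ proves parts 2 and 3, since $L=o(N)$.

For part 4, use the same construction with $\delta=0$ and add the independent noise. The label of a new word is still independent of the past data, and the input is stationary. Both lower bounds follow. ∎

## VI. Linear Systems

Consider a stable linear system with an additive unmodeled term,

$$y=h*u+\Delta,\qquad z=y+e,$$

where $h\in\ell_1$ and $\|\Delta\|_\infty\le\beta$. The sequence $\Delta$ is otherwise arbitrary, and it is part of the output to be predicted. It may represent quantization, backlash, or a process disturbance.

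*Corollary 1:* Let $u\in\mathcal B_r\ell_\infty$ and $e\in\mathcal B_\delta\ell_\infty$. If $\beta<\delta/2$, the predictor (4) satisfies $\mathcal E_N\le\delta+O(g(N)/N)$. For general $\beta$ and $\delta$, the smallest bound on $\limsup_N\mathcal E_N$ that a predictor can guarantee over all such $h,\Delta,u,e$ is $V(2\beta,\delta)$.

*Proof:* For fixed $\Delta$, the map $u\mapsto h*u+\Delta$ has

$$\omega(L)\le2^{-L}\|h\|_1+2r\sum_{i\ge L}|h_i|+2\beta.$$

Its defect is therefore at most $2\beta$, and Theorems 1 and 3 give the upper bounds. For the lower bound, take $u_n\equiv r$, $h_0=(\sigma\delta+\beta)/r$, $h_i=0$ for $i\ge1$, and $\Delta_n=\beta(2\xi_n-1)$. This realizes (7) with $\eta=2\beta$. ∎

Thus an unmodeled term of amplitude up to half the noise bound leaves the optimal asymptotic time-average error unchanged, and any larger amplitude increases it. No decay rate is needed for the impulse response.

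## VII. Summary and Remarks

With a positive noise bound, the time-average absolute error needs only a finite description of the system, at a resolution comparable to $\delta$. This explains both the rate $g(N)/N$ and the tolerance of a defect as large as $\delta$. The pointwise guarantee (1) requires ever finer resolution. Theorem 2 shows that the total cost of this refinement is unbounded in the worst case, and Theorem 1 shows that it can be made to grow arbitrarily slowly.

One question is not settled here. The rate $\delta+O(1/N)$ is attainable for a known smoothness class, and Theorem 2 excludes it under A1) and A2) for predictors that satisfy (1). We have not determined whether a single predictor that gives up (1) can attain it for every continuous fading memory system.
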